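# Vertex Formulations Are Essentially Optimal for Nonseparable Continuous Piecewise Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large a linear or semidefinite formulation must be, in the worst case, to minimize a weighted sum of $M$ hinge functions over the unit cube in a fixed dimension $n\ge2$. Suppose that slopes and weights are bounded by one, and that the relaxation depends on the hinges but not on the weights. For every fixed $\delta>0$ and $3M\le S\le M^{n-\delta}$, the best gap attainable with size $S$ is $M^{1+o(1)}S^{-2/n}$. Exact relaxations need size $M^{n-o(1)}$, which is essentially the cost of listing all vertices. The same bound holds for the number of leaves times the relaxation size in branch-and-bound over convex subregions, if the bounding rule is monotone and independent of the weights. It also holds for ideal formulations of a single function whose binary variables are the hinge indicators. Finally, necessary and sufficient multiplier rules for local optimality, valid for all real weights, have optimal worst-case size $M^{n-1-o(1)}$. No complexity hypothesis is used.

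**Keywords** Piecewise linear · Hinging hyperplanes · Extended formulation · Semidefinite programming · Branch-and-bound · Local optimality condition

## 1 Introduction

A continuous piecewise linear (CPWL) function can be passed to an optimizer as a list of vertices or as a short formula. The basic formula is the hinging hyperplanes (HH) model of Breiman [1], a weighted sum of $M$ hinges $\max\{0,l_m(x)\}$ with affine $l_m$. It is the same as a ReLU network with one hidden layer, and its generalization in [2] represents every CPWL function. Strong mixed-integer formulations are available for vertex lists [3]. However, an HH function of $n$ variables may have on the order of $M^n$ vertices.

Huang, Xu and Wang [4] proposed to optimize directly in the compact representation. They wrote HH minimization as a mixed-integer linear program of size $O(M)$, noted that its relaxation may be poor and that conversion to vertices is expensive, and left the search for a better formulation open [4, Sect. 2.3]. They also characterized local minima by multipliers. One linear system suffices when the active hinges are linearly independent, while their general condition uses exponentially many. Both matters raise the same question: can the compactness of the formula be kept in a strong formulation, or in an exact optimality condition?

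Better formulations have since been sought mainly in neural network verification. There are ideal formulations for one hinge [5], convex hulls for small groups of hinges [6], and semidefinite relaxations [7]. Limitations of particular relaxations are shown in [8, 9]. On the complexity side, testing local optimality is co-NP-hard [10]. Global and local problems are also hard when parameterized by the dimension [11, 12], which rules out running times $M^{o(n)}$ under suitable hypotheses. Those results do not identify the exponent in any given dimension, and they are conditional. Indeed, a refutation of one hypothesis used for them, the Exponential Time Hypothesis, has been announced; see the discussion in [12].

Unconditional lower bounds on formulations come from the factorization method of Yannakakis [13] and its semidefinite version [14, 15]. Lee, Raghavendra and Steurer [16] obtained superpolynomial semidefinite bounds for combinatorial polytopes, and exponential bounds followed [17, 18]. Related results concern the size of neural networks [19], the number of integer variables [20] and the size of branching trees [21]. These works treat problems with a growing number of variables. To our knowledge, the optimal exponent for HH formulations in fixed dimension was not known, even for linear programs.

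We show that, for every fixed $n\ge2$ and in the worst case over the hinges, enumeration is optimal up to a factor $M^{o(1)}$.

- **Relaxations.** For normalized hinges and weights, the best linear or semidefinite relaxation of size $S$ that is independent of the weights has gap $M^{1+o(1)}S^{-2/n}$, for $3M\le S\le M^{n-\delta}$. An exact one needs size $M^{n-o(1)}$ (Theorem 4.2). The upper bounds are linear programs, so semidefinite constraints do not improve the exponents.
- **Branching.** Exact branch-and-bound with $L$ leaves and weight-independent relaxations of size $S$ needs $LS\ge M^{n-o(1)}$. This holds for monotone bounding rules and arbitrary convex subregions. It also holds for branching on arbitrary binary variables, if the depth and the logarithm of their number are at most a small power of $M$ (Theorem 4.1).
- **Ideal formulations.** An ideal formulation whose binary variables are the hinge indicators needs size $M^{n-o(1)}$, even if it is designed for one function (Theorem 5.1).
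- **Optimality conditions.** A linear or semidefinite multiplier rule that characterizes local minima for all real weights needs size $M^{n-1-o(1)}$, and size $O(M^{n-1})$ suffices (Theorem 5.2).

The proofs have two main parts. First, we show that $N^{1+o(1)}$ hinges can express any pairwise interactions between the residues of a point of $\{0,\dots,N\}^n$ modulo several small primes. An exact penalty confines the problem to these grid points. The Chinese remainder theorem has been used to reduce dimension in other settings, for example in [22]. Second, we show that a semidefinite system of size $S$ is very unlikely to certify a random function of this kind at many more than $S$ grid points. This part follows the plan of [16], which combines a pseudo-density with degree reduction. The bound in [16, Theorem 1.8] loses about a factor two in the exponent. We avoid this loss and obtain an exponentially small failure probability on arbitrary large subsets of the grid, which is what branching requires.

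Section 2 defines the formulations and proves the upper bounds on the gap. Section 3 constructs the hard functions. Section 4 treats relaxations and branching, and Sect. 5 treats ideal formulations and optimality conditions. Examples are given in Sect. 6 and conclusions in Sect. 7.

## 2 Hinging Hyperplanes and Their Formulations

Let $Q=[0,1]^n$. A *hinge system* is a list of affine functions $l_m(x)=a_m^Tx+b_m$, $1\le m\le M$, with repetitions allowed. It is *normalized* if $\|a_m\|_1\le1$ for all $m$. Let $H(x)$ be the vector with entries $H_m(x)=\max\{0,l_m(x)\}$. We study

$$\min\ f(x)=a_0^Tx+\beta^TH(x)\quad\text{s.t.}\quad x\in Q. \tag{1}$$

For $\Omega\subseteq Q$, put $G(\Omega)=\{(x,H(x)):x\in\Omega\}$. Then (1) is the minimization of the linear function $a_0^Tx+\beta^Tz$ over $(x,z)\in G(Q)$. Constants in $O(\cdot)$ depend only on $n$.

### 2.1 Size and Gap

We say that a set $R$ *has size* $S\ge1$ if

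$$R=\{w:\ \exists u,\ \ \mathcal E(w,u)=0,\ \ \mathcal A(w,u)\succeq0\},$$

where $\mathcal E$ and $\mathcal A$ are affine and $\mathcal A$ takes values in the symmetric $S\times S$ matrices. Equations and auxiliary variables are free of charge, and all coefficients may be arbitrary reals. A linear system with $S$ inequalities has size $S$, and so does the convex hull of $S$ points. Linear images and affine sections do not increase size.

A *relaxation* of a hinge system is a set $R\supseteq G(Q)$. Its gap is

$$\operatorname{gap}(R)=\sup_{a_0\in\mathbb R^n,\ \beta\in[-1,1]^M}\Big(\min_{x\in Q}f(x)-\inf_{(x,z)\in R}\big(a_0^Tx+\beta^Tz\big)\Big).$$

Thus the weights enter only through the objective, as in the formulation of [4]. Let $\Gamma_n(M,S)$ be the supremum, over normalized systems of $M$ hinges, of the infimum of the gaps of relaxations of size $S$.

We use the factorization theorem of [14, 15] in the following form.

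**Lemma 2.1** *Let $R$ be nonempty and have size $S$. There are positive semidefinite matrices $A(w)$, $w\in R$, of order $S+1$ with the following property. For every affine function $h$ that is nonnegative on $R$, there is $B\succeq0$ such that $h(w)=\operatorname{tr}(A(w)B)$ for all $w\in R$.*

*Proof* Let $\mathcal D$ be the set of feasible $\xi=(w,u)$, and let $\xi_0$ lie in its relative interior. Every $\xi\in\mathcal D$ occurs with positive weight in a convex combination of points of $\mathcal D$ equal to $\xi_0$. Hence $\ker\mathcal A(\xi_0)\subseteq\ker\mathcal A(\xi)$ on $\mathcal D$, and therefore on its affine hull.

Restrict $\xi$ to this hull and compress $\mathcal A$ to the range of $\mathcal A(\xi_0)$. The resulting description of $\mathcal D$ is strictly feasible. Semidefinite duality gives $B'\succeq0$ and $t\ge0$ with $h(w)=\operatorname{tr}(\mathcal A(w,u)B')+t$ on $\mathcal D$. If the range is zero, this holds with $B'=0$, since $\mathcal D$ is then an affine space and $h$ is constant on it. Fix one feasible $u_w$ for each $w\in R$, and take $A(w)=\mathcal A(w,u_w)\oplus1$ and $B=B'\oplus t$. □

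### 2.2 Vertex Formulations

The upper bounds come from listing the vertices of a partition of $Q$. We need the cutting lemma [23, 24]: for a multiset of $M'$ hyperplanes and $1\le r\le M'$, one can divide $\mathbb R^n$ into $O(r^n)$ possibly unbounded simplices, the interior of each meeting at most $M'/r$ of the hyperplanes.

**Proposition 2.1** *Let $n\ge2$. Every system of $M$ hinges has a polyhedral relaxation of size $\binom{M+2n}{n}$ with gap zero. If the system is normalized, $M$ is large enough and $S\ge3M$, then it has a polyhedral relaxation of size $S$ with gap $O(MS^{-2/n})$.*

*Proof* The hyperplanes $l_m=0$ divide $Q$ into polytopes on which $H$ is affine. These have at most $\binom{M+2n}{n}$ vertices in all. The convex hull of $G(Q)$ is spanned by the points above these vertices, which proves the first claim.

For the second claim, we may now assume $S\le M^n$. Apply the cutting lemma, with $r\le M$, to the hinge hyperplanes together with the hyperplanes $x_i=t/M$, $t=0,\dots,M$. Here $M'\le(2n+1)M$. Call the full-dimensional intersections of the simplices with $Q$ *cells*. Each cell has $O(1)$ vertices. At most $M'/r$ hinges *cross* it, meaning that $l_m$ takes both signs on it. Because of the added hyperplanes, its width in each coordinate is at most $(M'/r+1)/M\le\rho$, where $\rho=(2n+2)/r$.

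Introduce a variable $\theta_{\Delta,v}\ge0$ for each cell $\Delta$ and each vertex $v$ of $\Delta$. Impose $\sum\theta_{\Delta,v}=1$, $x=\sum\theta_{\Delta,v}v$, and

$$0\le\sum_{\Delta,v}\theta_{\Delta,v}H_m(v)-z_m\le\rho\sum_{\Delta\text{ crossed by }m}\ \sum_v\theta_{\Delta,v},\qquad 1\le m\le M.$$

Each $H_m$ is convex, is 1-Lipschitz for $\|\cdot\|_\infty$, and is affine on the cells it does not cross. So this system defines a relaxation. Every feasible point satisfies

$$a_0^Tx+\beta^Tz\ge\sum_{\Delta,v}\theta_{\Delta,v}f(v)-\rho M'/r\ge\min_Qf-O(M/r^2).$$

There are at most $Cr^n+2M$ inequalities, for some $C=C(n)\ge1$. Take $r=(S/(3C))^{1/n}$. □

## 3 A Hard Family of Functions

In this section $n\ge1$. Fix an integer $d\ge1$ and put $k=4d+1$. For an integer $N\ge1$, let $\Lambda=\{0,\dots,N\}^n$, and let $p_1,\dots,p_k$ be the first $k$ primes greater than $N^{1/d}$. By Bertrand's postulate,

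$$P:=\max_{i<j}p_ip_j\le4^kN^{2/d}.$$

A *label* is a pair $(i,u)$ with $1\le i\le k$ and $u\in\mathbb Z_{p_i}^n$. A point $v\in\Lambda$ *carries* the $k$ labels $(i,v\bmod p_i)$, and we denote their set by $V(v)$. The product of any $d$ of the primes exceeds $N$. Therefore

$$\text{any $d$ distinct labels are carried together by at most one point of }\Lambda. \tag{2}$$

Let $y$ assign a sign $\pm1$ to each label. Let $y[v]\in\{\pm1\}^k$ list the signs of the labels carried by $v$, and define

$$\Phi_y(v)=\Big(\sum_{i=1}^ky[v]_i\Big)^2-1.$$

Since $k$ is odd, $\Phi_y\ge0$.

### 3.1 Representation by Few Hinges

Let $\mathcal I$ be the set of pairs $(q,a)$, where $q=p_ip_j$ with $i<j$ and $a\in\{0,\dots,q-1\}^n$. Then $|\mathcal I|\le k^2P^n$. The next lemma is a finite Radon inversion.

**Lemma 3.1** *For each $y$, there are functions $g_{q,a}:\mathbb Z\to\mathbb Z$ with $|g_{q,a}|\le2q^n$ such that*

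$$\Phi_y(v)=k-1+\sum_{(q,a)\in\mathcal I}q^{-n}g_{q,a}(a^Tv),\qquad v\in\Lambda. \tag{3}$$

*Proof* Expanding the square gives $\Phi_y=k-1+\sum_q\phi_q$. Here, for $q=p_ip_j$, the function $\phi_q(v)=2y[v]_iy[v]_j$ is defined on all of $\mathbb Z^n$ and depends only on $v\bmod q$.

For a prime $p$, let $\psi_p(t)$ be $1$ if $t\equiv0$, be $-1$ if $t\equiv1$, and be $0$ otherwise, with congruences modulo $p$. If $w\not\equiv0\pmod p$, then $a^Tw$ is equidistributed as $a$ ranges over $\mathbb Z_p^n$. Hence $\sum_a\psi_p(a^Tw)$ equals $p^n$ when $w\equiv0$ and vanishes otherwise. Put $\psi_q=\psi_{p_i}\psi_{p_j}$. By the Chinese remainder theorem, $\sum_{a\in\mathbb Z_q^n}\psi_q(a^Tw)$ equals $q^n$ when $w\equiv0\pmod q$ and vanishes otherwise. So the functions

$$g_{q,a}(t)=\sum_{u\in\mathbb Z_q^n}\phi_q(u)\,\psi_q(t-a^Tu)$$

satisfy $\sum_ag_{q,a}(a^Tv)=q^n\phi_q(v)$ and $|g_{q,a}|\le2q^n$. □

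**Lemma 3.2** *There is a normalized system of $M_0\le C_1N^{1+6n/d}$ hinges, where $C_1=C_1(n,d)$, with the following property. For each $y$, there are $c_y\in\mathbb R$ and $\beta(y)\in\{\pm1\}^{M_0}$ such that $f_y=c_y+\beta(y)^TH$ equals $\Phi_y$ on $\Lambda$ and is nonnegative on $[0,N]^n$.*

*Proof* Extend $g_{q,a}$ by linear interpolation. On $[0,nPN]$,

$$g_{q,a}(s)=g_{q,a}(0)+\sum_{t=0}^{nPN-1}\kappa_t\max\{0,s-t\},$$

with integers $\kappa_t$ satisfying $|\kappa_t|\le8P^n$. The function $l(x)=(a^Tx-t)/(2q^n)$ is normalized, and

$$q^{-n}\kappa_t\max\{0,a^Tx-t\}=2\kappa_t\max\{0,l(x)\}.$$

The even integer $2\kappa_t$ is a sum of $16P^n$ signs. We therefore include $16P^n$ copies of $l$ for each $(q,a,t)$. With suitable signs and a constant, these hinges express the right side of (3) on the whole box $[0,N]^n$.

This extension is Lipschitz for $\|\cdot\|_1$ with constant $\lambda=4k^2P^{n+1}$. Add to it the penalty $\lambda\sum_i\operatorname{dist}(x_i,\mathbb Z)$, and call the sum $f_y$. Then $f_y=\Phi_y$ on $\Lambda$. If $v$ is a grid point nearest to $x$, then $f_y(x)\ge\Phi_y(v)\ge0$. On $[0,N]$ we have

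$$\operatorname{dist}(s,\mathbb Z)=\max\{0,s\}+2\sum_{t=1}^{2N-1}(-1)^t\max\{0,s-t/2\},$$

so the penalty takes at most $4nN\lambda$ signed hinges. The list of hinges does not depend on $y$, and its length is at most $32nk^2NP^{2n+1}\le C_1N^{1+6n/d}$. □

### 3.2 Semidefinite Factorizations

We use the following theorem of Grigoriev [25] and Laurent [26]. For every odd $r\ge3$, there is $W_r:\{\pm1\}^r\to\mathbb R$ such that, for uniform $\sigma$,

$$\mathbb E\,W_r=1,\qquad\mathbb E\Big[W_r(\sigma)\Big(\sum_i\sigma_i\Big)^2\Big]=0,\qquad\mathbb E[W_r\,g^2]\ge0\ \text{ if }\deg g\le\frac{r-1}2. \tag{4}$$

**Proposition 3.1** *There are constants $c_0,C_0>0$, depending only on $d$, with the following property. Let $S,D\ge1$ be integers, and let $X\subseteq\Lambda$ satisfy $|X|\ge C_0SD^{2d}$. Let $A_v$, $v\in X$, be positive semidefinite matrices of order $S$. Then, for uniformly random $y$,*

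$$\Pr\Big[\exists B\succeq0:\ \operatorname{tr}(A_vB)=\Phi_y(v)+\tfrac12\ \ \forall v\in X\Big]\le C_0Se^{-c_0D}. \tag{5}$$

*Proof* Take $C_0\ge2$. It will be increased below.

*Step 1: removing frequent labels.* We use a restriction argument of the kind found in [27]. Start with $K=\emptyset$. While some label outside $K$ is carried by at least a fraction $1/D$ of the current set $X$, add it to $K$ and keep only the points that carry it. After $d$ rounds more than one point would remain, contrary to (2). So the process stops with $j=|K|<d$.

Shrinking $X$ only enlarges the event in (5). We may thus assume that $|X|\ge C_0SD^d$, that all points of $X$ carry $K$, and that every other label is carried by less than a fraction $1/D$ of $X$. Renumber the primes so that the labels in $K$ belong to $p_1,\dots,p_j$.

Put $\varphi(\sigma)=(\sum_{i=1}^k\sigma_i)^2-\frac12$, so that $\Phi_y(v)+\frac12=\varphi(y[v])$ and $0<\varphi\le k^2$. Define

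$$W(\sigma)=\frac1\omega\prod_{i=1}^j(1-\sigma_i\sigma_{j+i})\cdot W_{k-2j}(\sigma_{2j+1},\dots,\sigma_k),$$

where $\omega=\omega(d)\ge1$ is chosen so that $|W|\le1$ for every $j<d$. The product over $i$ equals $2^j$ if $\sigma_{j+i}=-\sigma_i$ for all $i\le j$, and is zero otherwise. Since $k-2j\ge2d+1$, (4) gives

$$\mathbb E[Wg^2]\ge0\ \text{ if }\deg g\le d,\qquad\mathbb E[W\varphi\mid\sigma_1,\dots,\sigma_j]=-\frac1{2\omega}. \tag{6}$$

*Step 2: normalization.* Let $\bar A$ be the average of the $A_v$ over $X$. If $\bar A=0$, the event is empty. Otherwise, restrict all matrices to the range of $\bar A$, and replace $A_v$ by $\bar A^{-1/2}A_v\bar A^{-1/2}$ and $B$ by $\bar A^{1/2}B\bar A^{1/2}$. We may then assume $\bar A=I$, with order at most $S$. Every $B$ as in (5) now satisfies $\operatorname{tr}B\le k^2$.

By Markov's inequality, $X'=\{v\in X:\operatorname{tr}A_v\le2S\}$ contains at least half of $X$. Define

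$$F(y)=\frac1{|X|}\sum_{v\in X'}W(y[v])A_v,\qquad \chi(y)=\frac1{|X|}\sum_{v\in X'}W(y[v])\varphi(y[v]).$$

Then $-I\preceq F\preceq I$. On the event in (5) we have $\chi=\operatorname{tr}(FB)$. Put $\varepsilon=1/(16\omega k^2)$, and let $\mu_{\min}$ denote the least eigenvalue. The event therefore implies that

$$\chi(y)>-2\varepsilon k^2\qquad\text{or}\qquad\mu_{\min}(F(y))\le-2\varepsilon. \tag{7}$$

*Step 3: the first alternative.* Condition on the signs of the labels in $K$. By (6), the conditional mean of $\chi$ is at most $-1/(4\omega)$, whereas $-2\varepsilon k^2=-1/(8\omega)$. Changing the sign of a label carried by a fraction $\pi$ of $X$ changes $\chi$ by at most $2k^2\pi$. For labels outside $K$, these fractions are below $1/D$ and sum to at most $k$. The squares of the changes thus sum to at most $4k^5/D$. The bounded differences inequality [28] gives

$$\Pr[\chi>-2\varepsilon k^2]\le\exp\Big(-\frac{D}{128\,\omega^2k^5}\Big). \tag{8}$$

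*Step 4: the second alternative.* The symmetric matrix $Y=(I-F)^D$ is a polynomial of degree at most $kD$ in $y$. Write it in multilinear form as $Y=\sum_U\hat Y_U\,y^U$, where $U$ ranges over sets of at most $kD$ labels. With $\|\cdot\|$ the Frobenius norm, put

$$Z=\mathbb E\operatorname{tr}Y^2=\sum_U\|\hat Y_U\|^2.$$

For $v\in X'$, let $Y_v^+$ be the sum of the terms with $|U\cap V(v)|\ge d$, and let $Y_v^-=Y-Y_v^+$. By (2), a given $U$ contributes to $Y_v^+$ for at most $(kD)^d$ points $v$. Since $A_v\preceq2SI$ on $X'$,

$$Z^+:=\frac1{|X|}\sum_{v\in X'}\mathbb E\|A_v^{1/2}Y_v^+\|^2\le\frac{2S(kD)^d}{|X|}Z\le\frac{2k^d}{C_0}Z\le\frac{\varepsilon^2}9Z,$$

provided $C_0$ is large enough.

Once the signs outside $V(v)$ are fixed, the entries of $A_v^{1/2}Y_v^-$ have degree less than $d$ in $y[v]$. So (6) gives $\mathbb E\big[W(y[v])\|A_v^{1/2}Y_v^-\|^2\big]\ge0$. Moreover,

$$\|A_v^{1/2}Y\|^2=\|A_v^{1/2}Y_v^-\|^2+2\langle A_v^{1/2}Y,A_v^{1/2}Y_v^+\rangle-\|A_v^{1/2}Y_v^+\|^2.$$

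Multiply this identity by $W(y[v])/|X|$, sum over $X'$ and take expectations. We have $|W|\le1$ and $|X|^{-1}\sum_{v\in X'}\mathbb E\|A_v^{1/2}Y\|^2\le Z$. The Cauchy–Schwarz inequality then yields

$$\mathbb E\operatorname{tr}(FY^2)\ge-2\sqrt{ZZ^+}-Z^+\ge-\varepsilon Z.$$

In terms of the eigenvalues $\mu$ of $F(y)$, this says

$$\mathbb E\sum_\mu(\mu+\varepsilon)(1-\mu)^{2D}\ge0.$$

Every term is at most $2(1+\varepsilon)^{2D}$. A term with $\mu\le-2\varepsilon$ is at most $-\varepsilon(1+2\varepsilon)^{2D}$. Hence

$$\Pr[\mu_{\min}(F)\le-2\varepsilon]\le\frac{2S}\varepsilon\Big(\frac{1+\varepsilon}{1+2\varepsilon}\Big)^{2D}. \tag{9}$$

Now (5) follows from (7), (8) and (9). □

**Corollary 3.1** *Let $N$ be large enough in terms of $n$ and $d$. Suppose that $\Phi_y(v)+\frac12=\operatorname{tr}(A_vB_y)$ for all $v\in\Lambda$ and all $y$, where $A_v$ and $B_y$ are positive semidefinite of order $S$. Then $S\ge N^n/(\log N)^{5d}$.*

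*Proof* We may assume $S\le N^n$. For $X=\Lambda$ and $D=\lceil\log^2N\rceil$, the left side of (5) equals one and the right side is less than one. So the hypothesis on $|X|$ fails, that is, $|\Lambda|<C_0SD^{2d}$. □

## 4 Relaxations and Branching

In this section $a_0=0$. We say that $R\subseteq\mathbb R^{n+M}$ *certifies $\beta$ within $\gamma$* if

$$\beta^Tz\ge\min_{x'\in Q}\beta^TH(x')-\gamma\qquad\forall(x,z)\in R.$$

When branch-and-bound stops with absolute tolerance $\gamma$, the relaxation at every leaf has this property. We consider two kinds of branching.

A *bounding scheme of size $S$* assigns a set $R(\Omega)\supseteq G(\Omega)$ to every nonempty convex $\Omega\subseteq Q$. We require that $R(\Omega')\subseteq R(\Omega)$ whenever $\Omega'\subseteq\Omega$, and that $R(\Delta)$ has size $S$ whenever $\Delta$ is a simplex of any dimension.

A *binary formulation of size $S$ with $J$ binaries* is a set $R^+\subseteq\mathbb R^{n+M+J}$ of size $S$ such that every point of $G(Q)$ extends to some $(x,z,s)\in R^+$ with $s\in\{0,1\}^J$. A *branching tree* splits each internal node into the cases $s_i=0$ and $s_i=1$, for some $i$. The relaxation at a node is the projection onto $(x,z)$ of the corresponding section of $R^+$.

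The scheme or formulation is chosen before the weights. The subregions or the tree may depend on the weights in any way.

**Lemma 4.1** *Let $\Omega\subseteq\mathbb R^n$ be bounded and convex, and let $X=\Omega\cap\mathbb Z^n$ be nonempty. Some simplex with vertices in $X$ contains at least $(n+2)^{-n}|X|$ points of $X$.*

*Proof* Let $X_0$ be a largest congruence class of $X$ modulo $n+2$, and let $r$ be its affine dimension. Choose $v_0,\dots,v_r\in X_0$ spanning a simplex $\Delta$ of maximum $r$-dimensional volume. By maximality, the barycentric coordinates of every $v\in X_0$ lie in $[-1,1]$. Hence

$$v\mapsto\frac{v+v_0+\dots+v_r+(n-r)v_0}{n+2}$$

maps $X_0$ injectively into $\Delta$. The numerator is a sum of $n+2$ congruent vectors, so every image is integral. □

**Theorem 4.1** *For every $n\ge2$ and $0<\delta<1$, there is $\eta>0$ such that the following holds for all large $M$. Let $1\le T\le M^{n-\delta}$ and $\gamma=M^{1-\delta}T^{-2/n}$. Then there is a normalized system of $M$ hinges with both properties below.*

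(a) *For every bounding scheme of size $S$, there is $\beta\in\{\pm1\}^M$ such that the following holds. If nonempty convex sets $\Omega_1,\dots,\Omega_L\subseteq Q$ cover $Q$ and every $R(\Omega_i)$ certifies $\beta$ within $\gamma$, then $LS>T$.*

(b) *For every binary formulation of size $S$ with at most $2^{M^\eta}$ binaries, there is $\beta\in\{\pm1\}^M$ such that the following holds. If a branching tree of depth at most $M^\eta$ has $L$ leaves and every leaf relaxation certifies $\beta$ within $\gamma$, then $LS>T$.*

*Proof* We may assume $S\le T$. Set

$$\alpha=\frac\delta{8n},\qquad d=\Big\lceil\frac{12n}\alpha\Big\rceil,\qquad\eta=\frac\alpha{8d},\qquad N=\lceil T^{1/n}M^\alpha\rceil,\qquad D=\lceil M^{4\eta}\rceil.$$

All estimates below hold for $M$ large in terms of $n$ and $\delta$. We have $N\le2M^{1-7\alpha}\le M$. So the system of Lemma 3.2 has $M_0\le NM^\alpha\le M$ hinges.

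Replace each $l(x)$ in that system by $l(Nx)/N$, which is again normalized. Repeat the list $\nu=\lfloor M/M_0\rfloor$ times, and pad it with zero functions to length $M$. This is the required hinge system. Repeat $\beta(y)$ in the same way, with sign $+1$ on the padding, and keep the name $\beta(y)$. The affine function

$$h_y(x,z)=\frac N\nu\,\beta(y)^Tz+c_y+\frac12$$

equals $f_y(Nx)+\frac12$ on $G(Q)$. Also,

$$\frac\nu{2N}\ge\frac{M^{1-\alpha}}{4N^2}\ge\frac{M^{1-3\alpha}}{16\,T^{2/n}}\ge\gamma.$$

Since $f_y\ge0$ on $[0,N]^n$, it follows that $h_y\ge0$ on every set that certifies $\beta(y)$ within $\gamma$.

For $R\subseteq\mathbb R^{n+M}$, let $X(R)=\{v\in\Lambda:(v/N,H(v/N))\in R\}$. We claim that, for every family $\mathcal L$ of at most $\exp(M^{3\eta})$ sets of size $S$, there is $y$ such that

$$R\in\mathcal L\text{ certifies }\beta(y)\text{ within }\gamma\quad\Longrightarrow\quad|X(R)|<(n+2)^{-n}\frac ST|\Lambda|. \tag{10}$$

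To see this, consider $R\in\mathcal L$ for which the inequality on the right fails. Since $|\Lambda|\ge TM^{2\alpha}$ and $D^{2d}\le4^dM^\alpha$, we have $|X(R)|\ge C_0(S+1)D^{2d}$. Lemma 2.1 assigns to the points $v\in X(R)$ matrices $A_v$ that do not depend on $y$. If $R$ certifies $\beta(y)$ within $\gamma$, the same lemma applied to $h_y$ shows that the event in (5) occurs. By Proposition 3.1, the probability that this happens for some such $R$ is at most

$$\exp(M^{3\eta})\,C_0(T+1)\exp(-c_0M^{4\eta})<1.$$

This proves the claim.

For (a), let $\mathcal L$ consist of the sets $R(\Delta)$, where $\Delta$ is a simplex with vertices in $\Lambda/N$. There are at most $|\Lambda|^{n+1}\le\exp(M^{3\eta})$ of them. Take $\beta=\beta(y)$ with $y$ as in (10). Suppose that some $\Omega_i$ contains at least $(S/T)|\Lambda|$ points of $\Lambda/N$. By Lemma 4.1, it contains such a simplex $\Delta$ with at least $(n+2)^{-n}(S/T)|\Lambda|$ of these points. By monotonicity, $R(\Delta)$ certifies $\beta$ within $\gamma$, which contradicts (10). So each $\Omega_i$ contains fewer than $(S/T)|\Lambda|$ grid points, and $L>T/S$.

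For (b), let $\mathcal L$ consist of the relaxations obtained by fixing at most $M^\eta$ of the $J$ binaries. There are at most $(2J+1)^{M^\eta}\le\exp(M^{3\eta})$ of them. Take $\beta=\beta(y)$ with $y$ as in (10). The leaf relaxations of any tree cover $G(Q)$, so again $L>T/S$. □

Taking $T=M^{n-\delta}$ shows that exact solution requires $LS>M^{n-\delta}$ in both settings. The vertex formulation attains $LS=O(M^n)$ with a single leaf. Without branching, we obtain the following tradeoff.

**Theorem 4.2** *Let $n\ge2$ and $0<\delta<1$. For all large $M$ and all $S$ with $3M\le S\le M^{n-\delta}$,*

$$M^{1-\delta}S^{-2/n}\le\Gamma_n(M,S)\le C\,MS^{-2/n},$$

*where $C$ depends only on $n$. The lower bound also holds for $1\le S<3M$, and it is witnessed by $a_0=0$ and weights $\pm1$. The least size that gives gap zero for all systems of $M$ hinges is $M^{n-o(1)}$.*

*Proof* The upper bounds are Proposition 2.1. A relaxation $R$ of size $S$ defines the constant bounding scheme $R(\Omega)=R$. Apply Theorem 4.1(a) with $T=S$ and $L=1$. Since $LS>T$ is false, $R$ does not certify the resulting $\beta$ within $\gamma$. The last assertion follows by taking $S=\lfloor M^{n-\delta}\rfloor$ with $\delta$ arbitrarily small. □

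**Remark 4.1** The repeated and parallel hinges are not essential to Theorem 4.2. Perturb each $l_m$ by at most $\epsilon$ on $Q$, and let $R'$ be a relaxation of size $S$ for the perturbed system. Then $R'+(\{0\}\times[-\epsilon,\epsilon]^M)$ is a relaxation of the original system, with size $S+2M$ and gap at most $\operatorname{gap}(R')+2M\epsilon$. So the same exponents hold for hinges in general position.

## 5 Ideal Formulations and Local Optimality Conditions

### 5.1 Ideal Formulations

We now allow the formulation to depend on the weights. Call $s\in\{0,1\}^M$ *consistent* with $x$ if $s_m=1$ whenever $l_m(x)>0$ and $s_m=0$ whenever $l_m(x)<0$. An *ideal indicator formulation* of $f$ is the convex hull of a set of triples $(x,f(x),s)$, where $x\in Q$, $s$ is consistent with $x$, and every $x\in Q$ occurs. A bounded mixed-integer linear formulation of the graph of $f$ projects onto such a set if its binaries are the hinge indicators and they are integral at all vertices of its relaxation.

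**Theorem 5.1** *Let $n\ge2$ and $0<\delta<1$. Every HH function with $M$ hinges has a polyhedral ideal indicator formulation of size $O(M^n)$. For all large $M$, there is a system of $M$ hinges such that, for any weights, every ideal indicator formulation needs size at least $M^{n-\delta}$.*

*Proof* For the upper bound, take the triples $(v,f(v),s)$, where $v$ is a vertex of a full-dimensional cell of the hinge arrangement in $Q$ and $s$ is consistent with the interior of that cell. There are $O(M^n)$ such incidences [29], and their convex hull is an ideal indicator formulation.

For the lower bound, set

$$\alpha=\frac\delta{2n},\qquad d=\Big\lceil\frac{12n}\alpha\Big\rceil,\qquad N=\lfloor M^{1-\alpha}\rfloor. \tag{11}$$

After rescaling, we may work on $[0,N]^n$. Let $\rho=1/(4nP)$. Use the following hinges:

- $a^Tx-t-\frac12$, with indicator $s_{q,a,t}$, for $(q,a)\in\mathcal I$ and $t=0,\dots,nPN-1$;
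- $x_i-t+\rho$ and $x_i-t-\rho$, with indicators $s'_{i,t}$ and $s''_{i,t}$, for $1\le i\le n$ and $t=0,\dots,N$.

For large $M$ there are at most $M$ of them, and we pad the list by repetition. With the functions of Lemma 3.1, define

$$h_y(s)=k-\frac12+\sum_{(q,a)\in\mathcal I}q^{-n}\Big(g_{q,a}(0)+\sum_t\big(g_{q,a}(t+1)-g_{q,a}(t)\big)s_{q,a,t}\Big)+\lambda\sum_{i=1}^ne_i(s),$$

where $e_i(s)=1-\sum_t(s'_{i,t}-s''_{i,t})$.

Let $s$ be consistent with $x$. Then $s'_{i,t}-s''_{i,t}\in\{0,1\}$, and the value $1$ forces $|x_i-t|\le\rho$. Thus $e_i(s)\in\{0,1\}$. If all $e_i(s)$ vanish, then $\|x-v\|_\infty\le\rho$ for some $v\in\Lambda$, so $|a^Tx-a^Tv|\le\frac14$. The sums over $t$ then telescope, and (3) gives $h_y(s)=\Phi_y(v)+\frac12$. This applies in particular when $x=v$. If some $e_i(s)$ equals $1$, then $h_y(s)\ge0$ for large enough $\lambda$.

So $h_y$ is nonnegative on every ideal indicator formulation, and it equals $\Phi_y(v)+\frac12$ at a triple above $v$. If the formulation has size $S$, then Lemma 2.1 and Corollary 3.1 give $S+1\ge N^n/(\log N)^{5d}$. By (11), $S\ge M^{n-\delta}$ for large $M$. □

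### 5.2 Local Optimality Conditions

Near a given point, the inactive hinges of an HH function can be absorbed into its affine part. After a translation, unconstrained local optimality is thus a question about $a_0^Tx+\sum_m\beta_m\max\{0,a_m^Tx\}$ at the origin. By homogeneity, the origin is a local minimum exactly when $(a_0,\beta)$ lies in the convex cone

$$\mathcal O=\Big\{(a_0,\beta)\in\mathbb R^{n+M}:\ a_0^Tx+\sum_{m=1}^M\beta_m\max\{0,a_m^Tx\}\ge0\ \ \forall x\in\mathbb R^n\Big\}.$$

A *multiplier rule of size $S$* for $a_1,\dots,a_M$ is a description of $\mathcal O$ of size $S$. It states that the origin is a local minimum if and only if there are multipliers satisfying certain linear equations and linear or semidefinite inequalities. Conditions obtained from Farkas' lemma, such as [4, Theorem 4.1] applied to the HH model with real weights, have this form.

**Theorem 5.2** *Let $n\ge2$ and $0<\delta<1$. Any $a_1,\dots,a_M\in\mathbb R^n$ admit a linear multiplier rule of size $O(M^{n-1})$. For all large $M$, there are $a_1,\dots,a_M$ for which every multiplier rule has size at least $M^{n-1-\delta}$.*

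*Proof* The hyperplanes $a_m^Tx=0$ and $x_i=0$ divide $\mathbb R^n$ into pointed cones on which the function is linear. These cones have at most $2\binom{M+n}{n-1}$ extreme rays in all. Nonnegativity on the rays describes $\mathcal O$, which proves the upper bound.

For the lower bound, choose the parameters (11) and apply Lemma 3.2 in dimension $n-1$. Denote its hinges by $\tilde a_m^Tx+\tilde b_m$, and write points of $\mathbb R^n$ as $(x,\tau)$. Define

$$\tilde f_y(x,\tau)=c_y\tau+\sum_{m=1}^{M_0}\beta_m(y)\max\{0,\tilde a_m^Tx+\tilde b_m\tau\}+\lambda E(x,\tau),$$

where

$$E(x,\tau)=\sum_{i=1}^{n-1}\big(\max\{0,-x_i\}+\max\{0,x_i-N\tau\}\big).$$

These functions use $M_0+2(n-1)\le M$ homogeneous hinges that do not depend on $y$. Pad the list with zero vectors.

The penalty $E$ vanishes on the cone $\{(x,\tau):0\le x_i\le N\tau\ \forall i\}$. At nonzero points of this cone, $\tilde f_y(x,\tau)=\tau f_y(x/\tau)\ge0$. By Hoffman's bound [30], the distance to the cone is at most a constant times $E$. The other terms of $\tilde f_y$ are Lipschitz, so $\tilde f_y\ge0$ everywhere when $\lambda$ is large. Hence the coefficient vector $w_y$ of $\tilde f_y$ belongs to $\mathcal O$.

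For $v\in\Lambda$, let $h_v(w)$ be $\frac12$ plus the value at $(v,1)$ of the function with coefficients $w$. Then $h_v$ is affine and nonnegative on $\mathcal O$, and $h_v(w_y)=\Phi_y(v)+\frac12$. If $\mathcal O$ has size $S$, Lemma 2.1 gives a factorization of order $S+1$ as in Corollary 3.1, with $B_y=A(w_y)$. Therefore $S+1\ge N^{n-1}/(\log N)^{5d}$, and $S\ge M^{n-1-\delta}$ for large $M$. □

## 6 Examples

We apply the theorems to some formulations in use. Throughout, $n\ge2$ is fixed and the bounds refer to the worst case.

**Example 6.1** Take the formulation (7) of [4], which has one binary indicator per hinge. Strengthen it by any auxiliary variables and any linear or semidefinite constraints that do not depend on the weights. Assume that the result $R^+$ has size $S$ and still contains all points $(x,H(x),s(x))$, where $s_m(x)=1$ if $l_m(x)>0$ and $s_m(x)=0$ otherwise.

For convex $\Omega$, fix every indicator for which $s_m(x)$ is constant on $\Omega$, and let $R(\Omega)$ be the projection of this section of $R^+$. This is a bounding scheme of size $S$. In a branching tree, the points $x$ for which $s(x)$ reaches a given leaf form a convex set $\Omega$. If this set is nonempty, the leaf relaxation contains $R(\Omega)$. By Theorem 4.1(a), exact solution needs $M^{n-o(1)}/S$ leaves, whatever the branching rule and the depth.

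**Example 6.2** Let $R(\Omega)$ require, for each $m$, that $(x,z_m)$ lie in the convex hull of the graph of $H_m$ over $\Omega$. This is the strongest convex relaxation that treats hinges one at a time; compare [5]. One may also add the joint hulls of $O(M)$ fixed groups of bounded cardinality, in the spirit of [6]. Over a simplex each hull has $O(1)$ vertices, so this is a bounding scheme of size $O(M)$. Exact solution therefore needs $M^{n-1-o(1)}$ subregions, even if they are created by arbitrary hyperplanes chosen with full knowledge of the weights.

**Example 6.3** Suppose that a binary formulation of size $S$ with $J$ binaries returns the exact optimum of (1) for all $\beta\in\{\pm1\}^M$. If $J\le M^\eta$, apply Theorem 4.1(b) with $T=M^{n-\delta}$ to the complete tree. This gives $2^JS>M^{n-\delta}$, and the same inequality is trivial for $J>M^\eta$ and large $M$. So a formulation of size $M^{1+o(1)}$ needs at least $(n-1-o(1))\log_2M$ binaries.

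**Example 6.4** Linear sufficient conditions for the containment of zonotopes are used in control [31]. Fix directions $a_m\in\mathbb R^n$, and consider the set of $(a_0,\beta^+,\beta^-)$ with $\beta^\pm\ge0$ and

$$\sum_m\beta_m^-[0,a_m]\ \subseteq\ a_0+\sum_m\beta_m^+[0,a_m].$$

Comparing support functions shows that $\beta=\beta^+-\beta^-$ maps this set onto $\mathcal O$. By Theorem 5.2, a linear or semidefinite condition on the offset and the generator lengths that is both necessary and sufficient needs size $M^{n-1-o(1)}$.

## 7 Conclusions

In fixed dimension, an HH function has a description of linear length, but in the worst case this economy does not pass to exact convex formulations. Weight-independent exact relaxations and ideal indicator formulations have size exponent $n$, and exact multiplier rules have size exponent $n-1$. For approximate relaxations, listing the vertices of a coarse partition gives the best tradeoff between size and gap, up to a factor $M^{o(1)}$. Semidefinite constraints do not improve these exponents, and the branching considered in Sect. 4 only trades relaxation size for the number of leaves.

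These are bounds on formulations and certificates, not on the running time of arbitrary algorithms. We have not treated cutting planes generated from the objective, or deep branching on binaries other than the hinge indicators. We have also not determined the size needed for the convex envelope of one fixed function when no indicators are present. These cases, and the removal of the factor $M^{o(1)}$, remain open.
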